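\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}[defn]{Example}
\newtheorem{rem}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newcommand{\Cs}{\mathbb{C}^{s}}
\newcommand{\step}[3]{\langle #1,#2,#3\rangle}

\title{\textbf{Symmetric copulas with a prescribed sub-track section:\\ undecidability from dimension three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when a function prescribed along a nondecreasing curve across the unit cube is the section of a symmetric $d$-copula. The curve and the function are piecewise linear with rational data. Without symmetry, and with symmetry when $d=2$, finitely many linear inequalities settle the question. We prove that it is undecidable for every $d\ge3$, already along one fixed curve. More precisely, we determine which bounded sets occur as the set of realizable parameters of an affine family of such functions: they are exactly the bounded intersections of recursively enumerable families of rational half-spaces. We then show that the best-possible upper bound for the symmetric copulas with a given section can be a non-computable number at a rational point. In low dimensions, our curves have coordinates that pause. In all sufficiently large dimensions, depending on the number of parameters, the curve can be a straight line whose coordinates have speeds $1$ and $2$. Finally, for sub-diagonals, where all speeds are equal, the problem is decidable, and it is EXPTIME-complete in every sufficiently large dimension.
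\end{abstract}

\section{Introduction}

A $d$-copula is the distribution function of a random vector with uniform margins on $[0,1]$, and it is symmetric exactly when the vector is exchangeable. Quasi-copulas were introduced by \citet{ANS} as the functions that agree with some copula on every track, that is, on every nondecreasing path through the unit square. Thus the study of values along a curve goes back to the beginning of their theory. For background on both classes, see \citet{DS}.

Two questions are asked about each kind of section. Which functions are sections of a copula of the required type? What are the best-possible bounds for the copulas sharing such a section? For the diagonal, see \citet{FN}, \citet{Jaworski} and \citet{KMS}. When no symmetry is required, the first question has a complete answer for every track in every dimension: a function is a section if and only if it respects the Fr\'echet--Hoeffding bounds, is nondecreasing, and satisfies a Lipschitz condition \citep{Genest,CT,Ansari}. For quasi-copulas, the second question has an explicit answer as well \citep{LP}.

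Symmetry costs nothing on the main diagonal, because a copula can be averaged over the permutations of its arguments. Off the diagonal, averaging changes the section. \citet{QSS} studied sub-diagonal sections, and \citet{XZ} recently treated sub-track sections, which are taken along a curve from $(x_0,0)$ to $(1,1-x_0)$. Xie and Zou obtain symmetric quasi-copulas for all admissible sections along the curves they consider. They obtain a symmetric \emph{copula} only for $x_0\le1/2$ and under three further monotonicity assumptions. This leads to the problem of the present paper: what is the exact condition for a symmetric $d$-copula to have a prescribed sub-track section?

For piecewise linear data and $d=2$, a modification of their formula gives a finite criterion (Proposition~\ref{prop:two}). Our main results show that no effective criterion exists in any higher dimension, and they describe all the bounded conditions that can arise. All curves and functions below are piecewise linear with rational data.
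\begin{itemize}
\item For every $d\ge3$ and $m\ge1$, there is one track with the following property. The bounded sets of the form
\[
\{\theta\in\mathbb R^m\mid \Gamma_0+\theta_1\Gamma_1+\dots+\theta_m\Gamma_m\text{ is the section of a symmetric $d$-copula}\}
\]
are exactly the bounded sets defined by a list of rational linear inequalities that an algorithm can enumerate (Theorem~\ref{thm:main}). In particular, existence is undecidable (Corollary~\ref{cor:undec}).
\item For every $d\ge3$, there is a nonempty class of symmetric $d$-copulas with a prescribed section whose best-possible upper bound at a rational point is not computable (Theorem~\ref{thm:bound}).
\item In both statements the coordinates of the track may pause. For all sufficiently large $d$ (depending on $m$), the track can be replaced by a straight sub-track with speeds $1$ and $2$.
\item If all speeds equal $1$, existence is decidable. It is EXPTIME-complete for every sufficiently large $d$ (Theorem~\ref{thm:subdiag}).
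\end{itemize}

The closest earlier results known to us concern translation-invariant measures on infinite lattices. \citet{CGHU} realized all computable convex sets as rational images of faces of their sets of marginals, and \citet{WN} proved undecidability and non-semialgebraicity results for these sets. The form of Theorem~\ref{thm:main} is modelled on the first of these papers. Here, however, the symmetry group is finite and three random variables suffice. Our proofs also use three known devices. These are the encoding of Diophantine equations by commuting matrices (see \citealp{Bell}, and compare \citealp{Rote} for undecidability with fixed matrices), the solution of two-scale equations by matrix products indexed by digits \citep{DL}, and the encoding of Horn clauses by linear inequalities \citep{DLR}. The new step is in Sections~4 and~5, where a single section of a symmetric copula is made to express a system of linear functional equations.

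Section~2 fixes the definitions, and Section~3 constructs a family of symmetric copulas. Section~4 treats straight sub-tracks, and Section~5 treats polygonal tracks in every dimension $d\ge3$. The characterization and the result on bounds are proved in Section~6. Section~7 compares them with the bivariate and sub-diagonal cases, and Section~8 concludes.

\section{Preliminaries}

This section introduces sections in $d$ dimensions, the required notions of computability, and the linear systems that connect the two.

\subsection{Sub-tracks and their sections}

A \emph{$d$-copula} is a function $C(u)=\mu([0,u_1]\times\dots\times[0,u_d])$, where $\mu$ is a measure on $[0,1]^d$ whose one-dimensional margins are Lebesgue measure. A \emph{$d$-quasi-copula} has the same boundary conditions, and is nondecreasing and $1$-Lipschitz in each argument. Either is \emph{symmetric} if it is invariant under permutations of the arguments. For a copula, this means that $\mu$ is invariant under permutations of the coordinates.

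\begin{defn}
A \emph{sub-track} is a continuous map $\gamma=(\phi_1,\dots,\phi_d)$ from a compact interval to $[0,1]^d$, with nondecreasing coordinates, such that some coordinate starts at $0$ and some coordinate ends at $1$. It is a \emph{track} if it joins $(0,\dots,0)$ to $(1,\dots,1)$. The \emph{section} of $C$ along $\gamma$ is $C\circ\gamma$. We write $\Cs(\gamma,\Gamma)$ for the class of symmetric $d$-copulas with $C\circ\gamma=\Gamma$.
\end{defn}

The curves of \citet{XZ} are bivariate sub-tracks with strictly increasing coordinates. As in the definition of quasi-copulas, we also allow coordinates to pause.

A function $\Gamma$ is the section of some copula along $\gamma$ if and only if
\begin{itemize}
\item[(S1)] $\max\{0,\sum_k\phi_k(t)-d+1\}\le\Gamma(t)\le\min_k\phi_k(t)$ for all $t$;
\item[(S2)] $0\le\Gamma(t')-\Gamma(t)\le\sum_k\big(\phi_k(t')-\phi_k(t)\big)$ for all $t\le t'$.
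\end{itemize}
For tracks, see \citet{CT} or \citet[Corollary~3]{Ansari}. A sub-track reduces to a track by adding two segments and extending $\Gamma$ linearly on them.

\begin{rem}\label{rem:quasi}
Let $u^{\uparrow}$ be the increasing rearrangement of $u$. Conditions (S1) and (S2) are the same for $\gamma$ and $\gamma^{\uparrow}$. If a copula $C$ has section $\Gamma$ along $\gamma^{\uparrow}$, then $u\mapsto C(u^{\uparrow})$ is a symmetric quasi-copula with section $\Gamma$ along $\gamma$. Hence (S1) and (S2) always give a copula and also a symmetric quasi-copula.
\end{rem}

\subsection{Parameter sets and computability}

A continuous function or curve is called \emph{polygonal} if it has finitely many linear pieces, with rational endpoints and rational values at those endpoints. A \emph{two-speed line} is a sub-track $\phi_k(t)=c_kt+b_k$ with $c_k\in\{1,2\}$ and rational $b_k$. It is a \emph{sub-diagonal} if all $c_k=1$.

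\begin{defn}
A \emph{parameter set} on a polygonal sub-track $\gamma$ is a set
\[
\big\{\theta\in\mathbb R^m\ \big|\ \Cs(\gamma,\Gamma_0+\theta_1\Gamma_1+\dots+\theta_m\Gamma_m)\ne\emptyset\big\},
\]
where $\Gamma_0,\dots,\Gamma_m$ are real-valued polygonal functions.
\end{defn}

A set of integer vectors is \emph{recursively enumerable} if some algorithm lists its elements. A real number is \emph{computable} if some algorithm approximates it by rationals to any requested accuracy.

\begin{defn}
A set $K\subseteq\mathbb R^m$ is \emph{effectively convex} if there is a recursively enumerable set $E\subseteq\mathbb Z^{m+1}$ such that
\[
K=\{\theta\mid a_0+a_1\theta_1+\dots+a_m\theta_m\ge0\text{ for all }a\in E\}.
\]
\end{defn}

Let $\mathbb N=\{0,1,2,\dots\}$. We use the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat}: for every recursively enumerable $E\subseteq\mathbb N^n$, there is an integer polynomial $D$ such that $a\in E$ if and only if $D(a,y)=0$ for some vector $y$ of nonnegative integers.

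\subsection{Linear systems and further notation}

Functions on $[0,1]$ are extended by zero, and relations between densities hold almost everywhere. For $c\in\{1,2\}$ and rational $h\in[0,1]$, put
\[
(T_{c,h}f)(x)=c\,f(cx-h),\qquad x\in[0,1].
\]
A \emph{system} in the unknowns $f_1,\dots,f_N$ is a nonempty finite list of equations
\begin{equation}\label{eq:system}
\sum_{(\varepsilon,T,j)\in e}\varepsilon\,Tf_j=g_e\qquad\text{on }[0,1].
\end{equation}
Each $e$ is a nonempty finite list of \emph{terms} $(\varepsilon,T,j)$, with $\varepsilon=\pm1$ and $T=T_{c,h}$, and each $g_e$ is a step function. Terms may be repeated, so integer coefficients are allowed. A \emph{solution} consists of nonnegative integrable functions. The system is \emph{dyadic} if it uses only $T_{1,0}$, $T_{2,0}$ and $T_{2,1}$.

To remove the minus signs, write $f_j^{+}=f_j$ and $f_j^{-}=1-f_j$ on $[0,1]$. For $\sigma=\pm1$, put
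\[
g_{e,\sigma}=\sigma g_e+\sum_{(\varepsilon,T,j)\in e,\ \sigma\varepsilon=-1}T\mathbf 1_{[0,1]}.
\]
Then
\begin{equation}\label{eq:signs}
\sum_{(\varepsilon,T,j)\in e}Tf_j^{\sigma\varepsilon}-g_{e,\sigma}
=\sigma\Big(\sum_{(\varepsilon,T,j)\in e}\varepsilon\,Tf_j-g_e\Big).
\end{equation}

\begin{defn}\label{def:rep}
Fix the left-hand sides of a system. A polygonal sub-track $\gamma$ \emph{represents} them if there are an affine map $g\mapsto\Gamma^g$, sending rational step functions to polygonal functions, and rational $u^*\in[0,1]^d$, $t^*$ and $\delta^*>0$ such that, for all right-hand sides $g=(g_e)$:
\begin{itemize}
\item[(R1)] if $C\in\Cs(\gamma,\Gamma^g)$, then the system has a solution with $C(u^*)\le\Gamma^g(t^*)+\delta^*\int_0^1f_1$;
\item[(R2)] for every solution with values in $[0,1]$, some $C\in\Cs(\gamma,\Gamma^g)$ satisfies $C(u^*)=\Gamma^g(t^*)+\delta^*\int_0^1f_1$.
\end{itemize}
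\end{defn}

In Sections~3--5 we work on a longer interval $\Omega=[-\alpha,\omega]$ with rational endpoints. A \emph{copula on $\Omega$} is the distribution function of a measure $\mu$ on $\Omega^d$ whose margins are Lebesgue measure on $\Omega$. Translating by $\alpha$ and dividing arguments, values and time by $\alpha+\omega$ gives an ordinary copula. This preserves rationality and speeds.

We shall repeatedly use the following identity for the section $\Gamma$ of the copula with measure $\mu$:
\begin{equation}\label{eq:incr}
\Gamma(t')-\Gamma(t)=\mu\big(\Delta(t,t')\big),\qquad
\Delta(t,t'):=\{u\le\gamma(t')\mid u_k>\phi_k(t)\text{ for some }k\},\quad t\le t'.
\end{equation}

\section{A family of symmetric copulas}

The copulas needed for (R2) all come from one construction. It depends on three densities on a working interval $[0,L]$, and uses an interval on each side to complete the margins. Write $u_{\min}=\min_ku_k$ and $s^+=\max\{s,0\}$.

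\begin{prop}\label{prop:family}
Let $d\ge3$, $0<L\le\beta$, $\alpha=(d-1)L$ and $\omega=\beta+d(d-1)L$. Let $p,q,r$ be nonnegative measurable functions on $[0,L]$ with $p+q+r\le1$. Extend them by $p=q=r=0$ on $[-\alpha,0)$, and by $p=q=0$, $r=1$ on $(L,\beta]$. Let $\bar p,\bar q,\bar r$ be their primitives vanishing at $0$, and put
\[
\chi(s)=\min\{1,1+s/\alpha\},\qquad \eta(s)=\frac{(s-\beta)^+}{\omega-\beta}.
\]
There is a symmetric copula $C$ on $[-\alpha,\omega]$ such that, for $u\in[-\alpha,\beta]^d$,
\begin{equation}\label{eq:low}
C(u)=\sum_k\bar p(u_k)\prod_{i\ne k}\chi(u_i)
+\frac1{d-1}\sum_{k<l}\bar q(\min\{u_k,u_l\})\prod_{i\ne k,l}\chi(u_i)+\bar r(u_{\min}),
\end{equation}
and, for $u\in[L,\omega]^d$ and $v=C(L,\dots,L)$,
\begin{equation}\label{eq:high}
C(u)=v+u_{\min}-L+(\alpha+L-v)\Big(\sum_k\eta\big(\min_{i\ne k}u_i\big)-(d-1)\eta(u_{\min})\Big).
\end{equation}
\end{prop}

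\begin{proof}
Add the following measures. In each of them, the unspecified coordinates are independent and uniform on $[-\alpha,0]$.
\begin{itemize}
\item For each $k$, place mass $p(s)\,ds$ at $u_k=s$.
\item For each $k<l$, place mass $q(s)\,ds/(d-1)$ at $u_k=u_l=s$.
\item Place mass $r(s)\,ds$ at $(s,\dots,s)$.
\end{itemize}
The sum is symmetric and has distribution function \eqref{eq:low}. Each margin has density $p+q+r$ on $[0,\beta]$. On $[-\alpha,0]$ it is uniform, with mass $(d-1)\bar p(L)+\frac{d-2}2\bar q(L)\le\alpha$. Hence the part of Lebesgue measure on $[-\alpha,\beta]$ that is still missing is a nonnegative measure $\nu$ on $[-\alpha,L]$, of mass $\alpha+L-v\le dL$.

For each $k$, add the measure in which $u_k$ is distributed according to $\nu$ and all other coordinates equal one independent uniform point of $(\beta,\omega]$. This completes the margins on $[-\alpha,\beta]$. It gives each margin uniform mass $(d-1)(\alpha+L-v)\le\omega-\beta$ on $(\beta,\omega]$. Spread the remaining mass uniformly on the diagonal of $(\beta,\omega]^d$. These additions give no mass to $[-\alpha,\beta]^d$, so \eqref{eq:low} remains valid. Summing all contributions at $u\in[L,\omega]^d$ gives \eqref{eq:high}.
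\end{proof}

Formula \eqref{eq:high} is piecewise linear in $u$. It depends on $p,q,r$ only through $v$, and it does so affinely.

\section{Prescribed sections along a straight sub-track}

In this section, the terms of a system are assigned to separate coordinates. The key observation is that, by symmetry, a coordinate which crosses an interval later contributes at least as much to the section as one which crossed it earlier.

\begin{thm}\label{thm:line}
Consider a system with $N$ unknowns and $n$ terms in total, and let $d\ge2N+2n+1$. Its left-hand sides are represented by a two-speed line in $[0,1]^d$. If all its operators have $c=1$, the line is a sub-diagonal. For fixed $d$ and rational $g$, the line and $\Gamma^g$ can be computed in polynomial time.
\end{thm}

\begin{proof}
\emph{Step 1: the line.} We use \emph{cells}
\[
Z_j^{\pm}=(z_j^{\pm},z_j^{\pm}+1],\qquad z_j^+=z+8(j-1),\qquad z_j^-=z_j^++4,\qquad j=1,\dots,N,
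\]
where $z$ is fixed below. Let $\phi_1(t)=t$. The other coordinates are divided into groups called \emph{tests}. Put $t_i=(8N+10)i$. Test number $i\ge1$ takes place at the times $t=t_i+x$, $x\in[0,1]$, and its coordinates are the affine functions of $t$ specified as follows.
\begin{itemize}
\item First come $N$ \emph{sum tests}. The $j$th has two coordinates, equal to $z_j^++x$ and $z_j^-+x$.
\item Next comes an \emph{equation test} for each pair $(e,\sigma)$. For each term $(\varepsilon,T_{c,h},j)$ of $e$, it has a coordinate equal to $z_j^{\sigma\varepsilon}+cx-h$.
\item Last come $d-2N-2n-1$ \emph{idle tests}, each with one coordinate equal to $z_1^++x$.
\end{itemize}
If there are $i_0$ tests, put
\[
\tau=t_{i_0+1},\qquad z=4\tau,\qquad L=z+8N+2\tau,\qquad \beta=\max_k\phi_k(L).
\]
Take $\alpha,\omega$ from Proposition~\ref{prop:family}, and restrict $t$ to the interval on which $\gamma(t)\in\Omega^d$.

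A coordinate of test $i$ lies in $[z-1,z+8N]$ at time $t_i$ and has speed $1$ or $2$. This gives (a) and (b) below, while (c) follows from $-1\le cx-h\le2$.
\begin{itemize}
\item[(a)] For $k\ge2$ and $0\le t\le\tau$, we have $\tau<\phi_k(t)\le L$. In particular, $\phi_1$ is the smallest coordinate for all $t\ge0$.
\item[(b)] A coordinate of test $i$ is below $z$ for $t\le t_{i-1}+1$, and above $z+8N$ for $t\ge t_{i+1}$. Thus it meets no cell during another test, or outside the time interval $(0,\tau)$.
\item[(c)] During its own test, a coordinate meets no cell other than the one used to define it.
\end{itemize}

\emph{Step 2: the section.} Let $\delta=1/(2d)$. Put $\Gamma^g=0$ for $t\le0$, and prescribe on $[0,L]$ the derivative
\[
(\Gamma^g)'(t)=
\begin{cases}
1+\delta&\text{during a sum test},\\
\delta\,g_{e,\sigma}(x)&\text{during the equation test }(e,\sigma),\\
1&\text{at all other times in }[0,\tau],\\
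1&\text{if }t\in(\tau,L]\text{ lies in a cell},\\
0&\text{at all other times in }(\tau,L].
\end{cases}
\]
For $t\ge L$, define $\Gamma^g(t)$ by \eqref{eq:high} with $u=\gamma(t)$ and $v=\Gamma^g(L)$. This function is affine in $g$ and polygonal for rational $g$. The formulas also give the assertion on computing time. Let $t^*=t_1$. Let $u^*$ be obtained from $\gamma(t_1)$ by raising the first coordinate of the first test from $z_1^+$ to $z_1^++1$. Before rescaling, we take $\delta^*=\delta$.

\emph{Step 3: proof of (R2).} Let $f$ be a solution with values in $[0,1]$. Put $q=0$. Put $p(z_j^{\pm}+x)=\delta f_j^{\pm}(x)$ on the cells and $p=0$ elsewhere. For any admissible $r$, formula \eqref{eq:low} gives $C(\gamma(t))=0$ for $t\le0$, and
\[
(C\circ\gamma)'(t)=p(t)+r(t)+H(t),\qquad H(t):=\sum_{k\ge2}c_k\,p(\phi_k(t)),\qquad 0\le t\le L.
\]
Here $0\le H\le2(d-1)\delta\le1$. By (b), (c) and \eqref{eq:signs}, $H$ equals $\delta$ during a sum test, equals $\delta g_{e,\sigma}$ during the test $(e,\sigma)$, and vanishes after $\tau$.

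Choose $r=1$ during the sum tests, $r=0$ during the equation tests, and $r=1-H$ on the rest of $[0,\tau]$. On $(\tau,L]$, choose $r=1-p$ in the cells and $r=0$ outside them. Then $p+r\le1$, and Proposition~\ref{prop:family} gives a copula with section $\Gamma^g$. Moreover, $C(u^*)-\Gamma^g(t^*)=\int_{Z_1^+}p=\delta\int_0^1f_1$.

\emph{Step 4: proof of (R1).} Let $C\in\Cs(\gamma,\Gamma^g)$ have measure $\mu$, and let $V$ be $(\tau,L]$ with the cells removed. For each component $(s,s']$ of $V$, the set
\[
\{u_1\in(s,s'],\ u_l\le\phi_l(\tau)\text{ for }l\ge2\}
\]
lies in $\Delta(s,s')$, which has mass zero. Interchanging coordinates $1$ and $k$, and using $\tau\le\phi_k(\tau)$, we get
\begin{equation}\label{eq:dead}
\mu\{u\le\gamma(\tau),\ u_k\in V\}=0\qquad(k\ge2).
\end{equation}

Let $k$ be the coordinate that crosses $Z_j^{\pm}$ during the $j$th sum test. Consider the measure
\begin{equation}\label{eq:rholine}
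B\longmapsto\mu\{u_k\in B,\ u_l\le\phi_l(t_j+1)\text{ for }l\ne k\},\qquad B\subseteq Z_j^{\pm}.
\end{equation}
It is dominated by Lebesgue measure. Let $\rho_j^{\pm}$ be its density, translated to $[0,1]$.

For $0\le x<x'\le1$, cover $\Delta(t_j+x,t_j+x')$ by $d$ sets according to the index $k$ in \eqref{eq:incr}. Coordinate $1$ contributes at most $x'-x$. The coordinates of the other tests contribute zero, by (a), (b) and \eqref{eq:dead}. Hence
\[
(1+\delta)(x'-x)\le x'-x+\int_x^{x'}(\rho_j^++\rho_j^-).
\]
Define $f_j=\rho_j^+/\delta\ge0$. We have shown that $\rho_j^{\pm}\ge\delta f_j^{\pm}$.

Now let test $i$ be the equation test $(e,\sigma)$. For a coordinate $k'$ of this test, let $B_{k'}$ be the intersection of its cell with $(\phi_{k'}(t_i+x),\phi_{k'}(t_i+x')]$. The sets
\[
F_{k'}=\{u_{k'}\in B_{k'},\ u_l\le\phi_l(t_i)\text{ for }l\ne k'\}
\]
are disjoint subsets of $\Delta(t_i+x,t_i+x')$. Let $k$ and $j$ be attached to the same cell as in \eqref{eq:rholine}. By (b), $\phi_{k'}(t_j+1)<z<\phi_k(t_i)$. Therefore interchanging $k$ and $k'$ maps the set in \eqref{eq:rholine}, with $B=B_{k'}$, into $F_{k'}$. Summing over $k'$ and differentiating gives
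\[
\delta\,g_{e,\sigma}\ge\sum_{(\varepsilon,T,j)\in e}T\rho_j^{\sigma\varepsilon}\ge\delta\sum_{(\varepsilon,T,j)\in e}Tf_j^{\sigma\varepsilon}.
\]
This holds for both signs $\sigma$, so $f$ is a solution by \eqref{eq:signs}. Finally, $C(u^*)-\Gamma^g(t^*)$ is the mass of a subset of the set in \eqref{eq:rholine} for $B=Z_1^+$. It is thus at most $\delta\int_0^1f_1$.
\end{proof}

\section{Prescribed sections in every dimension $d\ge3$}

We now let three coordinates do the work of all the tests.

\begin{thm}\label{thm:three}
For every $d\ge3$, the left-hand sides of every dyadic system are represented by a polygonal track in $[0,1]^d$.
\end{thm}

Each interval is now crossed only three times by these coordinates, so the unknown functions have to be copied from one interval to another. Copying rests on the following inequality. If $\mu$ is a symmetric trivariate measure whose margins are at most Lebesgue measure, then inclusion--exclusion gives, for every interval $B$ and every $a$,
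\begin{equation}\label{eq:gate}
\begin{aligned}
2\mu\{u_1\le a,\ u_2\in B\}&=\mu\{u_1\le a,\ u_3\in B\}+\mu\{u_2\le a,\ u_3\in B\}\\
&\le|B|+\mu\{u_1\le a,\ u_2\le a,\ u_3\in B\}.
\end{aligned}
\end{equation}
We first describe the track and the section, and then prove the theorem in two lemmas.

\subsection{The track}

In the main part of the track, only $\phi_1\le\phi_2\le\phi_3$ move, and all three start at $0$. The \emph{cells} are now the intervals $(i-1,i]$, and functions on a cell are identified with functions on $[0,1]$ by translation.

The motion consists of \emph{steps} of unit duration, with local time $x\in[0,1]$. In the step $\step IJX$, the coordinates $\phi_1,\phi_2,\phi_3$ cross the cells $I,J,X$ respectively. A dash means that the coordinate rests. A cell receives its name when $\phi_3$ crosses it. Crossings have unit speed, with one exception: if a step \emph{reads} $I$ through a dyadic operator $T_{c,h}$, then the position of $\phi_1$ within $I$ is $\min\{1,(cx-h)^+\}$.

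\medskip\noindent\emph{Opening.} First $\phi_3$ alone, and then $\phi_2$ alone, crosses cells $S_1,\dots,S_N$. Next come the steps $\step{S_j}{-}{A_j}$ for $j=1,\dots,N$. These are followed by the \emph{sum steps} $\step{-}{A_j}{R_j^0}$ for $j=1,\dots,N$. The position reached is $(N,2N,3N)$.

\medskip\noindent\emph{Rounds.} We keep an ordered list of \emph{lanes}, initially $1,\dots,N$. A new lane is always put at the front. Before round $n\ge1$, the cells between $\phi_2$ and $\phi_3$ are the \emph{registers} $R_\ell^{n-1}$, one for each lane $\ell$, in the order of the list.

A round is either idle or reads one cell $I$ into the front lane, which may be newly opened for this purpose. The cell $I$ must have been crossed by $\phi_2$ but not yet by $\phi_1$. The round has three parts.
\begin{itemize}
\item[(i)] If there is a read, $\phi_1$ alone advances, one cell per step, to the left end of $I$.
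\item[(ii)] For each lane $\ell$ in order, perform $\step{I}{R_\ell^{n-1}}{G_\ell^n}$. The entry $I$ is present only for the front lane of a round with a read, and this step performs the read. The entry $R_\ell^{n-1}$ is absent if the lane is new.
\item[(iii)] For each lane $\ell$ in order, perform $\step{-}{G_\ell^n}{R_\ell^n}$.
\end{itemize}
Afterwards the cells between $\phi_2$ and $\phi_3$ are the $R_\ell^n$, as required. Note that $\phi_1$ rests from the end of the first step of (ii) until the round is over.

\medskip\noindent\emph{Schedule.} For $j=1,\dots,N$, round $j$ opens lane $N+j$ and reads $A_j$ through $T_{1,0}$. Round $N+1$ is idle. Then, for each pair $(e,\sigma)$ in turn, we open a lane with that name and devote the following rounds to each term $(\varepsilon,T,j)$ of $e$:
\begin{itemize}
\item if $\sigma\varepsilon=-1$, we use $2^N$ rounds, in which round $n$ reads $R_j^{n-2}$ through $T$;
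\item if $\sigma\varepsilon=+1$, we use $2^{N+1-j}$ rounds, in which round $n$ reads $R_{N+j}^{n-2}$ through $T$.
\end{itemize}
These reads are allowed. Indeed, $n-2\ge N$, so the register exists; $\phi_2$ crossed it in round $n-1$; and it lies to the right of all cells read earlier. Let $M$ be the last round.

\medskip\noindent\emph{Closing.} Go through the lanes in order. For a lane $\ell=(e,\sigma)$, perform the \emph{equation step} $\step{-}{R_\ell^M}{-}$. For a lane $\ell\in\{1,\dots,2N\}$, advance $\phi_1$ alone to the left end of $R_\ell^{M-1}$ and perform $\step{R_\ell^{M-1}}{R_\ell^M}{-}$, which does not count as a read. Finally, advance $\phi_1$ alone to the right end $L_0$ of the last cell. The main part ends at $(L_0,L_0,L_0)$.

\medskip\noindent\emph{Completion.} Put $L=\beta=4L_0$, and take $\alpha,\omega$ from Proposition~\ref{prop:family}. During the main part, $\phi_4=\dots=\phi_d=L$. Before it, the track follows the two segments
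\[
(-\alpha,\dots,-\alpha)\to(-\alpha,0,0,L,\dots,L)\to(0,0,0,L,\dots,L).
\]
After it, the first three coordinates move together at unit speed from $L_0$ to $L$. The track then follows the diagonal to $(\omega,\dots,\omega)$.

\subsection{The section}

Given functions $f_1,\dots,f_N$ and a number $\delta>0$, attach functions to the cells $A_j$ and to the registers by
\begin{equation}\label{eq:y}
y(A_j)=\delta f_j^+,\qquad y(R_j^0)=\delta f_j^-,\qquad 2y(R_\ell^n)=Ty(I)+y(R_\ell^{n-1}).
\end{equation}
Here $I$ and $T$ are those of the step $\step I{R_\ell^{n-1}}{G_\ell^n}$, and absent entries contribute zero. Then
\[
2^ny(R_j^n)=\delta f_j^-,\qquad 2^ny(R_{N+j}^n)=2^{j-1}\delta f_j^+.
\]
A read of $R_\ell^{n-2}$ adds $2T\big(2^{n-2}y(R_\ell^{n-2})\big)$ to the corresponding normalized value of the front lane. By the choice of the numbers of repetitions,
\begin{equation}\label{eq:final}
y(R_{(e,\sigma)}^M)=\delta_1\sum_{(\varepsilon,T,j)\in e}Tf_j^{\sigma\varepsilon},\qquad\delta_1:=2^{N+1-M}\delta.
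\end{equation}
Fix a rational $\delta>0$ so small that all the functions in \eqref{eq:y} take values in $[0,1/d]$ whenever all the $f_j$ take values in $[0,1]$.

Let $\Gamma^g$ vanish on the first segment and increase linearly to $(d-3)L_0$ on the second. In the main part, prescribe its derivative to be
\[
\begin{cases}
0&\text{while $\phi_3$ or $\phi_2$ crosses $S_1,\dots,S_N$},\\
\delta&\text{in the sum steps},\\
\delta_1g_{e,\sigma}(x)&\text{in the equation step of lane }(e,\sigma),\\
1&\text{in every other step}.
\end{cases}
\]
Prescribe derivative $1$ during the joint move from $L_0$ to $L$. On the final diagonal use \eqref{eq:high}, with $v$ the value reached at $(L,\dots,L)$. This defines $\Gamma^g$ affinely in $g$, and it is polygonal for rational $g$.

Let $t^*$ be the start of the step $\step{S_1}{-}{A_1}$, so that $\gamma(t^*)=(0,N,N,L,\dots,L)$. Put $u^*=(0,N,N+1,L,\dots,L)$. Before rescaling, we take $\delta^*=\delta$.

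\subsection{Proof of Theorem~\ref{thm:three}}

\begin{lem}
The construction satisfies (R2).
\end{lem}

\begin{proof}
Let $f$ be a solution with values in $[0,1]$. Define $p$ and $q$ on the cells by
\[
(p,q)=
\begin{cases}
(0,0)&\text{on }S_j,\\
(y(X),0)&\text{on }X,\text{ if $X$ is a register or one of the }A_j,\\
\big(1-(d-1)y(R_\ell^n),\ (d-1)y(R_\ell^n)\big)&\text{on }G_\ell^n.
\end{cases}
\]
Define $r$ by
\[
r=
\begin{cases}
0&\text{on the cells that are read},\\
1-y(A_j)&\text{on }S_j,\\
1-y(R_\ell^{M-1})-y(R_\ell^M)&\text{on }R_\ell^{M-1},\ \ell\in\{1,\dots,2N\},\\
1-p-q&\text{on all other cells}.
\end{cases}
\]
On $(L_0,L]$, put $(p,q,r)=(p_0,0,1-3p_0)$. Here $p_0=0$ if $d=3$. If $d\ge4$, then $p_0\in[0,1/3]$ is determined by
\[
3L_0p_0+\int_0^{L_0}\Big(p+\frac{d-4}{2(d-1)}\,q\Big)=L_0.
\]
The three functions are nonnegative and $p+q+r\le1$. Let $C$ be given by Proposition~\ref{prop:family}.

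On the first segment, $C$ vanishes. On the second, \eqref{eq:low} gives
\[
C=\chi(\phi_1)\,(d-3)\Big(\bar p(L)+\frac{d-4}{2(d-1)}\,\bar q(L)\Big)=\chi(\phi_1)(d-3)L_0,
\]
as prescribed.

From then until the final diagonal, the coordinates are nonnegative and ordered. So \eqref{eq:low} gives $(C\circ\gamma)'=\sum_{k=1}^3w_k(\phi_k)\phi_k'$, where
\[
w_1=p+q+r,\qquad w_2=p+\frac{d-2}{d-1}\,q,\qquad w_3=p+\frac{d-3}{d-1}\,q.
\]
On $S_j$ we have $w_2=w_3=0$. On a register or a cell $A_j$ we have $w_2=w_3=y$, and also $w_1=y$ if the cell is read. On $G_\ell^n$ we have
\[
w_1=1,\qquad w_2=1-y(R_\ell^n),\qquad w_3=1-2y(R_\ell^n).
\]
Thus the derivative in a step of part (ii) is $Ty(I)+y(R_\ell^{n-1})+1-2y(R_\ell^n)=1$. In a step of part (iii) it is $1-y(R_\ell^n)+y(R_\ell^n)=1$. In a sum step it is $\delta f_j^++\delta f_j^-=\delta$. In an equation step it is $\delta_1g_{e,\sigma}$, by \eqref{eq:final} and \eqref{eq:signs}. Whenever $\phi_1$ crosses a cell without reading it, the choice of $r$ makes the derivative equal to $1$.

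During the joint move the derivative is $3p_0+r=1$, and \eqref{eq:high} covers the final diagonal. Hence $C\circ\gamma=\Gamma^g$. Since $q=0$ on $A_1$, we also have $C(u^*)-\Gamma^g(t^*)=\int_{A_1}p=\delta\int_0^1f_1$.
\end{proof}

\begin{lem}
The construction satisfies (R1).
\end{lem}

\begin{proof}
Let $C\in\Cs(\gamma,\Gamma^g)$. Restrict its measure to $\{u_4,\dots,u_d\le L\}$ and project onto the first three coordinates. The result $\mu$ is symmetric, its margins are at most Lebesgue measure, and \eqref{eq:incr} holds for it throughout the main part.

For integrable functions on $[0,1]$, write $\varphi\preceq\psi$ if $\int_x^1\varphi\le\int_x^1\psi$ for all $x\in[0,1]$. This relation is compatible with sums, and $\varphi\preceq\psi\preceq\varphi$ implies $\varphi=\psi$. The dyadic operators preserve it, because
\[
\int_x^1T_{c,h}\varphi=\int_{\min\{1,(cx-h)^+\}}^1\varphi.
\]

For a cell $X$, let $a_X$ be the value of $\phi_1$ at the end of the step in which $\phi_3$ crosses $X$. Define densities $\rho(X)$ by requiring that, for $B\subseteq X$,
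\[
\int_B\rho(X)=
\begin{cases}
\mu\{u_1\le N,\ u_2\le3N,\ u_3\in B\}&\text{if }X=A_j,\\
\mu\{u_1\le a_X,\ u_2\le\inf X,\ u_3\in B\}&\text{if }X=R_\ell^n,\\
\mu\{u_1\le a_X,\ u_2\le a_X,\ u_3\in B\}&\text{if }X=G_\ell^n.
\end{cases}
\]
Put $f_j=\rho(A_j)/\delta\ge0$, and define $y$ from these functions by \eqref{eq:y}. We examine three kinds of steps. In a given step, $X_x$ denotes the part of the cell $X$ crossed after local time $x$.

\smallskip\noindent\emph{Case 1: a sum step $\step{-}{A_j}{R_j^0}$.} Consider the set $\Delta$ in \eqref{eq:incr} for any subinterval of the step. Its points satisfy $u_1\le N$, $u_2\le2N\le\inf R_j^0$ and $u_3\le3N$. In addition, $u_2$ lies in the corresponding part of $A_j$, or $u_3$ lies in the corresponding part of $R_j^0$. By symmetry, $\delta\le\rho(A_j)+\rho(R_j^0)$. Hence $y(R_j^0)\le\rho(R_j^0)$.

\smallskip\noindent\emph{Case 2: a step $\step IJG$ of part (ii).} Let the step lead from $(a',b',c')$ to $(a,b,c)$, so that $a=a_G\le b$. Consider the sets
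\begin{align*}
F_I&=\{u_1\in I_x,\ u_2\le b',\ u_3\le c'\},\\
F_J&=\{u_1\le a,\ u_2\in J_x,\ u_3\le c'\},\\
F_G&=\{u_1\le a,\ u_2\le a,\ u_3\in G_x\},
\end{align*}
omitting those of absent cells. They are disjoint, since $u_2>b'$ on $F_J$ and $u_3>c'$ on $F_G$. They lie in the set $\Delta$ for the local times $x$ and $1$, which has mass $1-x$.

By definition, $\mu(F_G)=\int_{G_x}\rho(G)$. Since $a_J\le a$ and $\inf J\le c'$, symmetry gives $\mu(F_J)\ge\int_{J_x}\rho(J)$. Likewise $\mu(F_I)\ge\int_{I_x}\rho(I)$. For a register $I$ this follows from $a_I\le\inf I\le b'\le c'$, and for $I=A_j$ it follows from $N\le b'$ and $3N\le c'$. Therefore
\begin{equation}\label{eq:pack}
T\rho(I)+\rho(J)+\rho(G)\preceq1.
\end{equation}

\smallskip\noindent\emph{Case 3: a step $\step{-}GR$ of part (iii).} The coordinate $\phi_1$ has rested since $\phi_3$ finished crossing $G$. Its value is thus $a=a_G=a_R$. Cover the set $\Delta$ for the local times $x$ and $1$ according to whether $u_2\in G_x$ or $u_3\in R_x$. Since $\sup G\le\inf R$, this and \eqref{eq:gate} give
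\[
1-x\le\mu\{u_1\le a,\ u_2\in G_x\}+\int_{R_x}\rho(R)
\le\frac{1-x}2+\frac12\int_{G_x}\rho(G)+\int_{R_x}\rho(R).
\]
That is,
\begin{equation}\label{eq:cover}
1\preceq\rho(G)+2\rho(R).
\end{equation}

\smallskip
Combining \eqref{eq:pack} and \eqref{eq:cover}, we obtain
\[
T\rho(I)+\rho(R_\ell^{n-1})\preceq2\rho(R_\ell^n).
\]
Compare this with \eqref{eq:y}. Starting from $y(A_j)=\rho(A_j)$ and Case~1, induction on $n$ shows that $y(R)\preceq\rho(R)$ for every register $R$.

In the equation step of lane $(e,\sigma)$, the argument of Case~2 with the single set $F_J$ gives $\rho(R^M_{(e,\sigma)})\preceq\delta_1g_{e,\sigma}$. By \eqref{eq:final},
\[
\sum_{(\varepsilon,T,j)\in e}Tf_j^{\sigma\varepsilon}\preceq g_{e,\sigma}.
\]
This holds for both signs, so \eqref{eq:signs} shows that $f$ is a solution. Finally,
\[
C(u^*)-\Gamma^g(t^*)=\mu\{u_1\le0,\ u_2\le N,\ u_3\in A_1\}\le\int_{A_1}\rho(A_1)=\delta\int_0^1f_1.\qedhere
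\]
\end{proof}

The two lemmas prove Theorem~\ref{thm:three}.

\section{The existence problem and the best-possible bounds}

We now return to the two questions of the Introduction, beginning with existence.

\begin{thm}\label{thm:main}
\
\begin{itemize}
\item[(i)] Every parameter set on a polygonal sub-track is effectively convex.
\item[(ii)] For all $m\ge1$ and $d\ge3$, there is a polygonal track in $[0,1]^d$ on which every bounded effectively convex subset of $\mathbb R^m$ is a parameter set.
\item[(iii)] For every $m\ge1$ there is $d_0(m)$ such that, for all $d\ge d_0(m)$, some two-speed line in $[0,1]^d$ has the property in (ii).
\end{itemize}
\end{thm}

The proof needs one more lemma, which expresses the nonnegativity of a polynomial on $\mathbb N^s$ by a dyadic system. Let $B\ge2$ be a power of two and let $s=B-1$. Let $\mathcal V$ be the space of real polynomials in $s$ variables with degree at most some fixed bound. Its norm is the largest absolute value of a coefficient.

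\begin{lem}\label{lem:poly}
Fix $\pi'\in\mathcal V$ with rational coefficients. There is a dyadic system with fixed left-hand sides, whose right-hand sides depend linearly on $\pi\in\mathcal V$ and are rational when $\pi$ is, such that:
\begin{itemize}
\item[(a)] for every solution, $\pi+f_1(x)\pi'\ge0$ on $\mathbb N^s$ for almost every $x\in[0,1]$;
\item[(b)] if $\theta\in[0,1]$, $\|\pi+\theta\pi'\|\le1$ and $\pi+\theta\pi'\ge0$ on $\mathbb N^s$, then there is a solution with values in $[0,1]$ and $f_1\equiv\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_s$ be the unit vectors, and define shifts on $\mathcal V$ by $(P_i\psi)(z)=\psi(z+\mathbf e_i)$. Choose a rational $\kappa>0$ with $\kappa\|P_i\|\le1$ for all $i$. Consider the following equation for $\Phi:[0,1]\to\mathcal V$:
\begin{equation}\label{eq:refine}
\Phi(x)=\mathbf 1_{[0,1/B]}(x)\,\pi+f_1(Bx)\,\pi'+\kappa\sum_{i=1}^sP_i\Phi(Bx-i).
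\end{equation}

To write it as a dyadic system, take the constant coefficient of $\Phi$ as one nonnegative unknown. Write each other coefficient as a difference of two nonnegative unknowns. For an unknown $f$, the function $f(Bx-i)$ is obtained from $f$ by $\log_2B$ applications of $\frac12T_{2,0}$ and $\frac12T_{2,1}$. Introduce a new unknown and a defining equation for the result of each application. Finally, clear denominators.

Suppose that the base-$B$ expansion of $x$ begins with nonzero digits $i_1,\dots,i_k$, where $k\ge0$, followed by $0$. Let $x'$ be the fractional part of $B^{k+1}x$. Iterating \eqref{eq:refine} gives, for almost every such $x$,
\begin{equation}\label{eq:digits}
\Phi(x)=\kappa^kP_{i_1}\cdots P_{i_k}\big(\pi+f_1(x')\pi'\big).
\end{equation}
Almost every $x$ has a zero digit, so conversely \eqref{eq:digits} defines a function satisfying \eqref{eq:refine}.

The constant coefficient in \eqref{eq:digits} is $\kappa^k$ times the value of $\pi+f_1(x')\pi'$ at $\mathbf e_{i_1}+\dots+\mathbf e_{i_k}$. Every point of the countable set $\mathbb N^s$ has this form, which proves (a). For (b), use \eqref{eq:digits} with $f_1\equiv\theta$. Then $\|\Phi\|\le1$, and the constant coefficient is nonnegative. Split the other coefficients into positive and negative parts. All unknowns, including the auxiliary ones, then take values in $[0,1]$.
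\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($i$) Enumerate the rational times. Let $K_n$ be the set of $\theta$ for which some symmetric copula has the prescribed values at the first $n$ of these times. Choose a rational partition of $[0,1]$ containing all coordinates of the corresponding points of $\gamma$, and use it on every axis. Nonnegativity, symmetry, the margins and the $n$ prescribed values are rational linear conditions on $\theta$ and the masses of the grid boxes. Any masses satisfying them give a symmetric copula when spread uniformly in their boxes.

Thus $K_n$ is a projection of an explicit rational polyhedron. Fourier--Motzkin elimination computes finitely many integer inequalities defining it. The symmetric copulas form a compact set in the uniform metric, and all sections are continuous. Hence the parameter set is $\bigcap_nK_n$, which is effectively convex.

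($ii$) and ($iii$) Let $E_k\subseteq\mathbb Z^{m+1}$ be the set listed by the $k$th algorithm. The set of triples $(k,v,w)\in\mathbb N\times\mathbb N^{m+1}\times\mathbb N^{m+1}$ with $v-w\in E_k$ is recursively enumerable. So there is one integer polynomial $D$, depending only on $m$, such that
\[
v-w\in E_k\iff D(k,v,w,y)=0\text{ for some vector $y$ of nonnegative integers}.
\]
After adding dummy variables, we may assume that $z=(v,w,y)$ has $s=B-1$ entries. Use the degree bound $2\deg D+2$ for $\mathcal V$. Let $\gamma$ represent the system of Lemma~\ref{lem:poly} with $\pi'=0$. It is supplied by Theorem~\ref{thm:three} for (ii) and by Theorem~\ref{thm:line} for (iii), and it depends only on $m$ and $d$.

Now let $K$ be defined by $E_k$, and suppose that $K\subseteq[-\Lambda,\Lambda]^m$ for an integer $\Lambda\ge1$. With $a=v-w$, put
\begin{equation}\label{eq:pi}
\pi_\theta(z)=\kappa_1\Big(a_0+\sum_{i=1}^ma_i\theta_i+\Lambda\,D(k,z)^2\sum_{i=0}^ma_i^2\Big).
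\end{equation}
Here $\kappa_1>0$ is rational and so small that $\|\pi_\theta\|\le1$ for $\theta\in[-\Lambda,\Lambda]^m$. For every $\theta\in\mathbb R^m$,
\begin{equation}\label{eq:equiv}
\theta\in K\iff\pi_\theta\ge0\text{ on }\mathbb N^s.
\end{equation}
Indeed, at the zeros of $D(k,\cdot)$ the right-hand condition gives exactly the inequalities defining $K$. At the other points $D(k,z)^2\ge1$, while $|a_0+\sum_{i\ge1}a_i\theta_i|\le\Lambda\sum_{i\ge0}a_i^2$ for $\theta\in K$.

Take the right-hand sides $g$ corresponding to $\pi=\pi_\theta$. Then $\Gamma^g=\Gamma_0+\sum_i\theta_i\Gamma_i$ with polygonal $\Gamma_i$. If $\Cs(\gamma,\Gamma^g)\ne\emptyset$, then (R1), Lemma~\ref{lem:poly}(a) and \eqref{eq:equiv} give $\theta\in K$. If $\theta\in K$, then \eqref{eq:equiv}, Lemma~\ref{lem:poly}(b) and (R2) give $\Cs(\gamma,\Gamma^g)\ne\emptyset$.
\end{proof}

\begin{example}
The closed unit disc and the region $\{0\le\theta_1\le1,\ e^{\theta_1}\le\theta_2\le3\}$ are effectively convex. For each of them, one can enumerate the rational half-planes containing the set in their interior. Both are therefore parameter sets on the same track in $[0,1]^3$. The second set is not semialgebraic. Hence, even for a fixed track and fixed breakpoints, existence cannot in general be expressed by finitely many polynomial inequalities in the prescribed values.
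\end{example}

Fix a recursively enumerable but undecidable set $\mathcal H$ of positive integers, and put
\[
\xi=1-\sum_{i\in\mathcal H}4^{-i}.
\]
Listing $\mathcal H$ gives rational upper bounds decreasing to $\xi$, so $[0,\xi]$ is effectively convex. The number $\xi$ is not computable. Indeed, the part of the sum with indices at least $i$ is at least $4^{-i}$ if $i\in\mathcal H$, and at most $4^{-i}/3$ otherwise. Approximations of $\xi$ would therefore decide membership in $\mathcal H$ successively.

\begin{cor}\label{cor:undec}
For every $d\ge3$, there are a polygonal track $\gamma$ in $[0,1]^d$ and polygonal functions $\Gamma_0,\Gamma_1$ such that no algorithm decides, given a rational $\theta$, whether $\Gamma_0+\theta\Gamma_1$ is the section of a symmetric copula along $\gamma$. For $d\ge d_0(1)$, the same holds for a two-speed line.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $[0,\xi]$. A decision algorithm would compute $\xi$ by bisection.
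\end{proof}

\begin{rem}
($i$) For this family, (S1) and (S2) amount to finitely many rational linear inequalities in $\theta$. They hold on $[0,\xi]$, and hence on $[0,\xi']$ for some rational $\xi'>\xi$. By Remark~\ref{rem:quasi}, the problem stays undecidable even when the section is known to belong to a copula and also to a symmetric quasi-copula.

($ii$) Along a line, $C(\gamma(t))=\mathbb P\big(\max_k(U_k-b_k)/c_k\le t\big)$, where $U$ has distribution function $C$. The line of Theorem~\ref{thm:line} can be continued to all real $t$ by truncating its coordinates, and the section then extends by $0$ and by \eqref{eq:high}. Thus, for suitable fixed $d$, $b_k$ and $c_k\in\{1,2\}$, it is undecidable whether a piecewise linear distribution function with rational data is the law of this maximum for some exchangeable vector with uniform margins.
\end{rem}

We turn to the second question. Since $\Cs(\gamma,\Gamma)$ is compact, its best-possible upper bound is attained at each point whenever the class is nonempty.

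\begin{thm}\label{thm:bound}
For every $d\ge3$, there are a polygonal track $\gamma$ in $[0,1]^d$, a polygonal function $\Gamma$ and a rational point $u^*$ such that $\Cs(\gamma,\Gamma)$ is nonempty and
\[
\max\{C(u^*)\mid C\in\Cs(\gamma,\Gamma)\}
\]
is not computable. For all sufficiently large $d$, the same holds for a two-speed line.
\end{thm}

\begin{proof}
Let $\pi_\theta$ be given by \eqref{eq:pi} for $K=[0,\xi]$. Apply Lemma~\ref{lem:poly} with $\pi=\pi_0$ and $\pi'=\pi_1-\pi_0$, so that $\pi+\theta\pi'=\pi_\theta$. The right-hand sides $g$ are rational. Represent the system by Theorem~\ref{thm:three} or Theorem~\ref{thm:line}, and put $\Gamma=\Gamma^g$.

By Lemma~\ref{lem:poly}(a) and \eqref{eq:equiv}, every solution has $f_1\le\xi$. By Lemma~\ref{lem:poly}(b), there is a solution with values in $[0,1]$ and $f_1\equiv\xi$. Conditions (R1) and (R2) now show that the class is nonempty and that the maximum is $\Gamma(t^*)+\delta^*\xi$. Both $\Gamma(t^*)$ and $\delta^*>0$ are rational, so this number is not computable.
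\end{proof}

\section{Comparison with bivariate and sub-diagonal sections}

This section shows that the preceding results need both a third dimension and a second speed.

\subsection{Bivariate sections}

Let $\gamma$ be a polygonal sub-track in $[0,1]^2$. Sorting its coordinates does not change the sections of symmetric copulas, so assume $\phi_1\le\phi_2$. Let $\Gamma$ be continuous and piecewise linear. Divide time into finitely many intervals $J$ on which $\phi_1$, $\phi_2$ and $\Gamma$ are linear, with slopes $a_J$, $b_J$ and $c_J$.

\begin{prop}\label{prop:two}
The class $\Cs(\gamma,\Gamma)$ is nonempty if and only if (S1) and (S2) hold and
\begin{equation}\label{eq:two}
\frac{c_J-a_J}{b_J}\le\frac{c_{J'}}{a_{J'}}\qquad\text{whenever $\phi_2(J)\cap\phi_1(J')$ has positive length.}
\end{equation}
In particular, for $d=2$ every parameter set is a rational polyhedron, and existence is decidable for polygonal data.
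\end{prop}

\begin{proof}
Let $\mu$ be the measure of a copula in the class, and let $[s,s']\subseteq\phi_2(J)\cap\phi_1(J')$. Apply \eqref{eq:incr} to the crossing of this interval by $\phi_2$, and then to its crossing by $\phi_1$. Since $\phi_1\le\phi_2$, we get
\[
\frac{c_J-a_J}{b_J}(s'-s)\le\mu\{u_1\le s<u_2\le s'\}=\mu\{u_2\le s<u_1\le s'\}\le\frac{c_{J'}}{a_{J'}}(s'-s).
\]
This proves necessity.

Conversely, extend $\gamma$ to a track along the left and upper edges of the square, and extend $\Gamma$ by the boundary values of a copula. All three conditions persist. Define
\[
w_1=\frac{\min\{a_J,c_J\}}{a_J}\ \text{ on }\phi_1(J),\qquad w_2=\frac{(c_J-a_J)^+}{b_J}\ \text{ on }\phi_2(J),
\]
ignoring intervals of length zero. By (S2) and \eqref{eq:two}, $0\le w_2\le w_1\le1$. The primitives $W_k(u)=\int_0^uw_k$ satisfy $\Gamma=W_1\circ\phi_1+W_2\circ\phi_2$. Define a symmetric function by
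\begin{equation}\label{eq:split}
C(u,v)=\min\{u,\ W_1(u)+W_2(v)\},\qquad u\le v.
\end{equation}
Its section is $\Gamma$, by (S1). It satisfies the boundary conditions, because $W_1(u)+W_2(1)=1-\int_u^1w_1\ge u$.

On $\{u\le v\}$ we have $C(u,v)=W_1(u)+\min\{u-W_1(u),W_2(v)\}$. Both arguments of this minimum are nondecreasing, so rectangles in this triangle have nonnegative volume. If $\phi_1(t)=u$, then $W_1(u)+W_2(u)\le\Gamma(t)\le u$, and so $C(u,u)=W_1(u)+W_2(u)$. The volume of a square $[u,v]^2$ is therefore at least $\int_u^v(w_1-w_2)\ge0$. Every rectangle decomposes into such squares and rectangles lying on one side of the diagonal. Hence $C$ is a copula.
\end{proof}

The symmetric copula of \citet[Section~5]{XZ} has the form \eqref{eq:split}, with the section divided equally between $W_1$ and $W_2$ along the sub-track. The only change above is to let the division vary.

\subsection{Sub-diagonal sections}

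Recall that EXPTIME is the class of problems decidable in time $2^{n^{O(1)}}$ on inputs of length $n$. No EXPTIME-complete problem has a polynomial-time algorithm \citep{Pap}. In the next theorem, the input consists of a sub-diagonal $\gamma$ and a polygonal function $\Gamma$, with all numbers written in binary.

\begin{thm}\label{thm:subdiag}
\
\begin{itemize}
\item[(i)] In every dimension, every parameter set on a sub-diagonal is a rational polyhedron, and deciding whether $\Cs(\gamma,\Gamma)\ne\emptyset$ is in EXPTIME.
\item[(ii)] For every sufficiently large fixed $d$, this problem is EXPTIME-complete.
\end{itemize}
\end{thm}

\begin{proof}
($i$) Let $Q$ be a common denominator of the offsets $b_k$ and all breakpoints. Consider the linear conditions in the proof of Theorem~\ref{thm:main}(i) for the uniform grid of mesh $1/Q$, with values prescribed at the times in $Q^{-1}\mathbb Z$. They are necessary.

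Conversely, given box masses satisfying them, spread each mass uniformly on the main diagonal of its box. The resulting copula is symmetric. As $t$ runs from $i/Q$ to $(i+1)/Q$, each box contributes to the section its mass multiplied by one of the functions $0$, $1$ or $Qt-i$. The section is thus linear between the grid times, and so it is the prescribed one. The conditions form a linear program in $Q^d$ box masses, which proves both claims.

($ii$) Fix a deterministic one-tape machine deciding an EXPTIME-complete language in exponential time. We use its standard computation table \citep{Pap}. For an input of length $n$, choose $W=2^{n^{O(1)}}$ so large that the computation fits into $W$ rows of length $W$. Each row begins with a separator, and the halting configuration is repeated. Write the rows consecutively as $s_1,\dots,s_{W^2}$. Then
\[
s_i=\Psi(s_{i-W-1},s_{i-W},s_{i-W+1})\qquad(i>W+1),
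\]
where $\Psi$ and the alphabet depend only on the machine. The first $W+1$ symbols form $O(n)$ runs of equal symbols.

Let $X_i=((i-1)/W^2,i/W^2]$, and introduce an unknown $f_a$ for each symbol $a$. For all symbols $a,b,c$, impose
\begin{align*}
f_{\Psi(a,b,c)}(x)&\ge f_a\Big(x-\frac{W+1}{W^2}\Big)+f_b\Big(x-\frac{W}{W^2}\Big)+f_c\Big(x-\frac{W-1}{W^2}\Big)-\frac23,\\
f_a&\ge\frac13\sum_{i\le W+1,\ s_i=a}\mathbf 1_{X_i}.
\end{align*}
Also impose $f_a=0$ for the symbols containing the rejecting state. Adding a nonnegative slack unknown to each inequality gives a system with $c=1$ in every operator. Its numbers of unknowns and terms depend only on the machine.

In any solution, induction on $i$ gives $f_{s_i}\ge1/3$ on $X_i$, so the machine accepts. Conversely, if it accepts, take $f_a=\frac13\sum_{s_i=a}\mathbf 1_{X_i}$. The first inequality holds on $X_i$ for $i>W+1$ by the recursion. It holds for $i\le W+1$ because its first shifted term vanishes there. All slacks lie in $[0,1]$. Theorem~\ref{thm:line} therefore gives a polynomial-time reduction to the sub-diagonal problem in every sufficiently large fixed dimension.
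\end{proof}

\section{Conclusions}

We have studied symmetric copulas with a polygonal section along a polygonal sub-track. In dimension two, and along sub-diagonals in any dimension, existence is described by finitely many linear inequalities, although the sub-diagonal problem is EXPTIME-complete in large dimensions. In every dimension $d\ge3$, the bounded parameter sets are exactly the bounded effectively convex sets. Existence is then undecidable, and a best-possible upper bound can be non-computable. Thus no effectively checkable condition can be both necessary and sufficient beyond the bivariate case.

Two questions remain open here. The trivariate construction uses pauses of the first coordinate, and we have not settled the case of strictly increasing tracks in dimension three. We have also not determined the least dimension in which a straight line suffices.

\end{document}
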